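\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{cor}[df]{Corollary}
\newtheorem{remark}[df]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}

\title[Order Optimality of the Discrete Harmonic Coarse Space]{Order
  Optimality of the Discrete Harmonic Coarse Space among Two Level
  Direct Solvers for Generic Coefficients in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  With the full discrete harmonic coarse space (OHEM) of Gander,
  Loneland and Rahman, a two level method solves a diffusion problem in
  one step. For $n$ unknowns in two dimensions and square subdomains
  with $s$ unknowns, this space has dimension of order $n/\sqrt s$. We
  prove that, for linear elements on a quasi-uniform mesh and almost
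  every coefficient, no choice of subdomains, local solvers and coarse
  space improves this balance by more than a constant factor. More
  precisely, if the inverse stiffness matrix is written as a matrix of
  rank at most $r\le n/2$ plus a sparse matrix, then the least possible
  number of nonzeros in the latter is of exact order $n^3/(r^2+n)$.
  For random two-valued coefficients on a uniform mesh, the same holds
  with high probability up to a factor $\log n$. For worst case
  coefficients, we also bound from below the error that remains after
  one step when the coarse space is too small.
\end{abstract}

\maketitle

\section{Introduction}

A coarse space that is rich enough removes the need to iterate in a
domain decomposition method. Gander, Loneland and Rahman \cite{GLR}
made this the guiding principle of their coarse spaces for high
contrast diffusion problems. They add harmonic extensions of interface
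eigenfunctions to a multiscale space (SHEM). Once all eigenfunctions
have been added, the space contains every discrete harmonic function,
and together with non-overlapping subdomain solves it gives the exact
discrete solution. They call this limit the optimal harmonically
enriched multiscale coarse space (OHEM), regard it as the target that
practical coarse spaces should approximate, and point out that it is
very large.

Coarse spaces with this one step property were also constructed in
\cite{GHS,GanderSong}, and the choice of a coarse space of prescribed
dimension is studied in \cite{CV}. In these works the one level method
is given and the coarse space is fitted to it. Minimality is then a
matter of linear algebra: to remove the whole error, a coarse
correction that follows the one level step must cover the range of its
error operator. This does not tell us whether a different one level
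method could do with much less. The subdomains could overlap, follow
the channels of the coefficient, or consist of scattered nodes, and the
local matrices could be tuned entry by entry.

A count for the mesh used in \cite{GLR} shows what has to be beaten.
Table~\ref{tab:ohem} lists the dimension $r$ of OHEM and the total
number $t$ of entries of the subdomain inverses.
\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
 $H/h$ & 4 & 8 & 16 & 32\\\hline
 $r$ & 6913 & 3585 & 1729 & 753\\
 $t$ & 82944 & 614656 & 3240000 & 14776336\\
 $t\,r^2/n^3$ & 0.94 & 1.88 & 2.31 & 2.00\\\hline
\end{tabular}
\caption{Size of the two levels of OHEM for square subdomains of side
  $H$ in the unit square, with $h=1/128$ and $n=127^2$ unknowns.}
\label{tab:ohem}
\end{table}
Halving the coarse space roughly quadruples $t$, and $t\,r^2$ stays of
order $n^3$. Is this a property of OHEM, or of the problem itself?

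In a two level method the subdomains contribute a sparse matrix and the
coarse space a matrix of low rank. We are therefore asking how many
entries of the inverse stiffness matrix must be changed to bring its
rank down to $r$. This number is the \emph{rigidity} of Valiant
\cite{Valiant}; see \cite{Ramya} for a survey. For the triangular
matrix of ones, which inverts a one dimensional difference operator, it
is of order $n^2/r$ \cite{PV}. The classical lower bounds for explicit
matrices are of order $(n^2/r)\log(n/r)$ \cite{Friedman,SSS}, and the
usual argument, which looks for a submatrix that has not been changed,
cannot go further. The closest earlier result is that of Goldreich and
Tal \cite{GT}. They proved the lower bound $cn^3/(r^2\log n)$ for
random Toeplitz matrices over $\mathbb F_2$ and $\sqrt n\le r\le n/32$.
We know of no earlier bound of this strength for elliptic solution
operators.

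The aim of this paper is to show that the balance in
Table~\ref{tab:ohem} belongs to the problem. For linear elements on any
quasi-uniform triangulation of a convex polygon, and for all
coefficients outside an algebraic set of measure zero, we prove that
the rigidity of the inverse stiffness matrix is of exact order
$$
  \frac{n^3}{r^2+n},\qquad 0\le r\le n/2,
$$
and that OHEM attains this order (Theorem~\ref{thm:main}). The proof
goes through a quantitative statement (Theorem~\ref{thm:rate}). If
$1\le\ell\le r$ and $\ell r\le cn$, then for a suitable high contrast
coefficient every method with coarse rank $r$ and at most
$c\ell n^2/r$ local entries has an error operator of energy norm at
least $cr^{-4}e^{-C\ell}$. On a uniform mesh we also treat random media
made of two materials, at the price of a factor $\log n$
(Theorem~\ref{thm:two}).

From \cite{GT} we take the plan of the proof. One averages over
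submatrices that each retain a fixed fraction of the randomness, and
then takes a union bound over the few changed entries in one of them.
Two things have to be added. First, every entry of the inverse depends
on the whole coefficient. We choose submatrices whose \emph{inverses}
can be computed locally by marching \cite{BankRose}, and we find in
them a triangular dependence on the coefficient, of the kind used by
Curtis and Morrow \cite{CM} to recover resistor networks. Second, the
changed entries are arbitrary complex numbers and cannot be enumerated.
We replace enumeration by Warren's bound on sign patterns and by
B\'ezout's inequality.

\section{Preliminaries}

\subsection{The Model Problem}

Let $\Omega\subset\mathbb R^2$ be a convex polygon, and let
$\mathcal T_h$ be a shape regular, quasi-uniform triangulation with
largest element diameter $h$ and $n\ge1$ interior nodes. A
\emph{coefficient} $\alpha$ is a function with a constant value
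$\alpha_K>0$ on each element $K$. We discretize
$$
  -\nabla\cdot(\alpha\nabla u)=f\quad\mbox{in }\Omega,\qquad
  u=0\quad\mbox{on }\partial\Omega,
$$
by continuous piecewise linear functions, which we identify with their
vectors of interior nodal values. The stiffness matrix $A$ and the
Green's matrix $G$ are given by
$$
  v^TAu=\int_\Omega\alpha\nabla u\cdot\nabla v\,dx,\qquad G:=A^{-1}.
$$
The Euclidean and spectral norms are denoted by $\|\cdot\|$, the energy
norm and its operator norm by $\|\cdot\|_A$, and the number of nonzero
entries by $\nnz$. The submatrix of $G$ with rows $X$ and columns $Y$
is $G_{XY}$. The symbols $\preceq$, $\succeq$ and $\simeq$ hide
positive constants that depend only on $\Omega$ and on the shape
regularity and quasi-uniformity of the mesh, and the same holds for
$c_1$ and $c_2$ below. For example, $n\simeq h^{-2}$.

\subsection{Two Level Methods}

\begin{df}[Two Level Method]\label{df:method}
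  A two level method of type $(r,t)$ is a matrix
  $$
    M=S+L,\qquad S,L\in\mathbb C^{n\times n},\qquad
    \nnz S\le t,\qquad\rank L\le r.
  $$
  It is a direct solver if $M=G$. The rigidity $\mathcal R_G(r)$ is the
  least $t$ for which a direct solver of type $(r,t)$ exists.
\end{df}

Both $S$ and $L$, including the positions of the nonzeros, may depend
on $\alpha$ in any way. Additive Schwarz with subdomains of $n_i$
unknowns and coarse space $V_0$, see \cite{TW}, is of type
$(\dim V_0,\sum_in_i^2)$. This remains true for arbitrary index sets,
weights, transmission conditions and inexact solvers. For restricted
additive Schwarz one can take $t=n\max_in_i$, whatever the overlap. If
a coarse correction $Q$ is applied before and after the one level step,
then $I-MA=(I-QA)(I-SA)(I-QA)$ and $\rank(M-S)\le2\rank Q$.

The function $\mathcal R_G$ is nonincreasing. Since $G$ is invertible
and $\rank S\le\nnz S$, we have
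\begin{equation}\label{eq:trivial}
  \mathcal R_G(r)\ge n-r.
\end{equation}

\subsection{The Discrete Harmonic Coarse Space}

The upper bound is the direct solver of \cite{GLR}, that is, static
condensation.

\begin{lem}[OHEM]\label{lem:ohem}
  For every coefficient and every integer $0\le r\le n/2$, OHEM with a
  suitable partition is a direct solver of type $(r,t)$ with
  $t\preceq n^3/(r^2+n)$.
\end{lem}
\begin{proof}
  Partition the elements into subdomains. The finite element space is
  the $A$-orthogonal sum of the spaces of functions interior to the
  subdomains and of the discrete harmonic space. Hence $G=S+L$, where
  $S$ is the block diagonal matrix of subdomain inverses and $\rank L$
  is the number of interface nodes.

  For $h\le H\le\operatorname{diam}\Omega$, group the elements
  according to the square of a grid of width $H$ that contains their
  barycenter. There are at most $C/(hH)$ interface nodes, with
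  $C\simeq1$, and $\nnz S\preceq n(H/h)^2$. If $r\ge1$ and
  $H:=\max\{h,C/(hr)\}\simeq hn/r$ is at most
  $\operatorname{diam}\Omega$, then $r\succeq\sqrt n$ and we obtain
  $t\preceq n^3/r^2$. Otherwise $r\preceq\sqrt n$, and a single
  subdomain gives $t\le n^2$.
\end{proof}

\section{Construction of the Test Problems}

We first work on the uniform mesh $\mathcal U_q$ of $(0,q)^2$, in which
each unit square is cut by its diagonal in the direction $(1,1)$. It
has $(q-1)^2$ interior nodes. Scaling does not change the stiffness
matrix, which is the five point operator
\begin{equation}\label{eq:five}
  (Au)(z)=\sum_{z'\sim z}c_{zz'}\bigl(u(z)-u(z')\bigr).
\end{equation}
Here $z'$ runs over the four axis neighbors of $z$, and $c_{zz'}$ is
the mean of $\alpha$ over the two triangles that share the edge $zz'$.

\subsection{Sampling Lines}

Fix an integer $1\le\ell\le q/10$. Starting from the origin, tile as
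much of the square as possible with \emph{cells} of side $10\ell$.
There are $\nu:=\lfloor q/(10\ell)\rfloor^2$ cells, and we label them
by their centers $o=(o_1,o_2)$. For offsets
$a,b\in\{\ell+1,\dots,2\ell\}$, let $X$ and $Y$ consist of the interior
nodes on the following vertical lines, where $o$ runs over all cells:
$$
\begin{array}{llll}
  X:& z_1=o_1-a-1,& z_1=o_1-a,& z_1=q-1,\\
  Y:& z_1=o_1+b,& z_1=o_1+b+1,& z_1=1.
\end{array}
$$
From left to right we meet a single line of $Y$, then double lines of
$X$ and of $Y$ in alternation, and finally a single line of $X$. The
sets are disjoint and $|X|=|Y|$. We put
$$
  \beta:=e^{40\ell}.
$$

\begin{lem}[Marching]\label{lem:march}
  For every coefficient and all data $g$ on $X$ there is exactly one
  $u$ with $u|_X=g$ and $Au=0$ outside $Y$. The same holds with $X$ and
  $Y$ exchanged. The matrix $G_{XY}$ is invertible, and
  $F:=(G_{XY})^{-1}$ satisfies $Fg=(Au)|_Y$. If $1\le\alpha\le2$, then
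  $\|F\|\le\beta$.
\end{lem}
\begin{proof}
  By (\ref{eq:five}), the equations $Au=0$ on one vertical line
  determine $u$ on either neighboring line from its values on the other
  two. We march in this way from each double line of $X$, in both
  directions, until we have computed $u$ on the nearest line of $Y$.
  We also march to the left from $z_1=q-1$, using $u=0$ on $z_1=q$.
  Each line outside $X$ is computed once, and each equation outside $Y$
  is used once. This proves existence and uniqueness, and the argument
  starting from $Y$ is the same. From $u=GAu$ we get
  $g=G_{XY}(Au)|_Y$, so the square matrix $G_{XY}$ is invertible with
  the stated inverse.

  If $1\le\alpha\le2$, one step increases the largest modulus computed
  so far by a factor of at most $14$, and no march has more than
  $14\ell$ steps. The maximum row sum norm of $F$ is thus at most
  $16\cdot14^{14\ell}\le\beta$. The same bound holds for
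  $F^T=(G_{YX})^{-1}$, and hence for $\|F\|$.
\end{proof}

\begin{remark}\label{rem:local}
  Suppose that $G=S+L$ on $\mathcal U_q$ and that $S$ only couples
  nodes at distance at most $2\ell$. Then $S_{XY}$ vanishes outside the
  rows and columns of the two single lines, and Lemma~\ref{lem:march}
  gives $\rank L\ge2\lfloor q/(10\ell)\rfloor(q-1)-2q$ for every
  coefficient. The rest of the paper is needed because a general sparse
  matrix $S$ need not avoid any of the sets $X\times Y$.
\end{remark}

\subsection{Active Triangles}

For each cell $o$ and $1\le i,j\le\ell$ define the nodes
$$
  x^o_i:=o+(-a,2i-a)\in X,\qquad y^o_j:=o+(b,2j-b)\in Y,\qquad
  z^o_{ij}:=o+(j-i,i+j).
$$
The \emph{active triangle} $K^o_{ij}$ has the vertices $z^o_{ij}$,
$z^o_{ij}+(0,1)$ and $z^o_{ij}+(1,1)$. The number $\mu$ of active
triangles satisfies
\begin{equation}\label{eq:mu}
  q^2/400\le\mu=\nu\ell^2\le q^2/100.
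\end{equation}
Let $W$ be the submatrix of $F$ with the rows $y^o_j$ and the columns
$x^o_i$, ordered first by cell and then by $j$ or $i$. It has $\nu$
diagonal blocks of size $\ell\times\ell$. We write $w^o_{ij}$ for the
entry in row $y^o_j$ and column $x^o_i$.

\begin{lem}[Triangular Dependence]\label{lem:tri}
  Fix the coefficient outside the active triangles.
  \begin{enumerate}
  \item[(i)] The entries of $W$ outside the diagonal blocks do not
    depend on the active values.
  \item[(ii)] The entry $w^o_{ij}$ depends only on the values on
    $K^o_{i'j'}$ with $i'\le i$ and $j'\le j$.
  \item[(iii)] If only the value on $K^o_{ij}$ is changed, by
    $\delta\ne0$, then $w^o_{ij}$ changes. It changes by at least
    $|\delta|/\beta$ if both coefficients have their values in $[1,2]$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Let $\alpha,\alpha'$ be two coefficients, $x\in X$ and $y\in Y$. Let
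  $u$ be marched with $\alpha$ from the unit vector at $x$, and let $v$
  be marched with $\alpha'$ from the unit vector at $y$. Since $Au$ is
  supported in $Y$, we have $v^TAu=F_{yx}$. Since $A'v$ is supported in
  $X$, we have $v^TA'u=F'_{yx}$. This gives a discrete form of
  Alessandrini's identity \cite{Alessandrini},
  \begin{equation}\label{eq:ident}
    F_{yx}-F'_{yx}=\sum_K(\alpha_K-\alpha'_K)
    \int_K\nabla u\cdot\nabla v\,dx.
  \end{equation}
  Only active triangles contribute to the sum.

  Take $x=x^o_i$ and use the coordinates $\zeta=z-o$. The function $u$
  vanishes on all lines marched from other double lines of $X$. For
  $-a\le\zeta_1\le b$, induction on $\zeta_1$ shows that its nonzero
  nodal values lie in the cone
  $$
    |\zeta_2-(2i-a)|\le\zeta_1+a.
  $$
  The active triangles of a cell lie in $[-\ell,\ell]\times[2,2\ell+1]$
  relative to its center, and for $|\zeta_1|\le\ell$ the cone lies in
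  $|\zeta_2|\le5\ell$. So $u$ vanishes on the active triangles of all
  other cells. It also vanishes on $K^o_{i'j'}$ for $i'>i$, because
  $\zeta_2-\zeta_1\ge2i'$ on this triangle and
  $\zeta_2-\zeta_1\le2i$ on the cone. For $y=y^o_j$ the corresponding
  cone of $v$ is $|\zeta_2-(2j-b)|\le b-\zeta_1$. Hence $v$ vanishes on
  the active triangles of other cells, and on $K^o_{i'j'}$ for $j'>j$,
  where $\zeta_2+\zeta_1\ge2j'$. Now (i) and (ii) follow from
  (\ref{eq:ident}).

  For (iii), note that $z=z^o_{ij}$ lies on the upper side of both
  cones. Thus $v$ vanishes at the two upper vertices of $K^o_{ij}$, and
  $u$ vanishes at $z+(0,1)$, so that
  $$
    \int_{K^o_{ij}}\nabla u\cdot\nabla v\,dx=\tfrac12u(z)v(z).
  $$
  Let $z'$ and $z'+(1,1)$ be consecutive nodes on the diagonal from
  $x^o_i$ to $z$. In the equation $Au=0$ at $z'+(0,1)$, the other three
  values of $u$ are zero. Therefore $u(z'+(1,1))$ equals $-u(z')$ times
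  a quotient of two of the weights in (\ref{eq:five}). Since
  $u(x^o_i)=1$ and there are at most $3\ell$ steps, $u(z)\ne0$, and
  $|u(z)|\ge2^{-3\ell}$ if $1\le\alpha\le2$. The same applies to
  $v(z)$, and $2^{-6\ell-1}\ge1/\beta$.
\end{proof}

When the coefficient is random, we \emph{expose} the active values cell
by cell, and within a cell in lexicographic order of $(i,j)$. By
Lemma~\ref{lem:tri}, the entry $w^o_{ij}$ is known as soon as the value
on $K^o_{ij}$ is exposed, and given the earlier values it is an
injective function of this one.

\subsection{Transfer to General Meshes}

High contrast media behave like resistor networks, see for example
\cite{BP}. We use this to reproduce $\mathcal U_q$ inside
$\mathcal T_h$, with each of its nodes represented by many nodes of
$\mathcal T_h$.

\begin{lem}[Embedding]\label{lem:embed}
  There is $c_2>0$ such that for $2\le q\le c_2\sqrt n$ the following
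  holds. There are disjoint sets $\mathcal N_z$ of interior nodes of
  $\mathcal T_h$, one for each interior node $z$ of $\mathcal U_q$,
  with $|\mathcal N_z|\ge c_2n/q^2$. For every coefficient on
  $\mathcal U_q$, with Green's matrix $\tilde G=\tilde A^{-1}$, there
  are coefficients $\alpha^\eta$ on $\mathcal T_h$ whose Green's
  matrices satisfy
  $$
    \lim_{\eta\to\infty}G^\eta_{xy}=\tilde G_{zz'}\qquad
    \mbox{for all }x\in\mathcal N_z,\ y\in\mathcal N_{z'}.
  $$
\end{lem}
\begin{proof}
  Fix a square in $\Omega$ and scale it to $(0,q)^2$. After scaling we
  have $n\simeq q^2/h^2$, so $h\le1/100$ if $c_2$ is small. Elements
  are taken to be closed. The \emph{pad} of an interior node $z$ of
  $\mathcal U_q$ consists of the elements that meet the closed disc of
  radius $1/4$ around $z$, and $\mathcal N_z$ is its set of nodes.
  Clearly $|\mathcal N_z|\succeq h^{-2}\simeq n/q^2$. The \emph{ground}
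  consists of the elements that meet
  $\overline\Omega\setminus(\frac14,q-\frac14)^2$, and serves as the
  pad of every boundary node of $\mathcal U_q$. The interior pads are
  connected, and disjoint from each other and from the ground. Every
  component of the ground meets $\partial\Omega$.

  For an axis parallel edge $e=zz'$ of $\mathcal U_q$ with $z$
  interior, the \emph{channel} $B_e$ consists of the remaining elements
  that meet $e$. They meet $e$ in its middle half. So different
  channels are disjoint, and $B_e$ touches only the pads of $z$ and
  $z'$. Let $\gamma_e$ be the minimum of $\int_{B_e}|\nabla u|^2$ over
  the finite element functions that equal $1$ on the pad of $z$ and $0$
  on the pad of $z'$. We have $\gamma_e>0$, since otherwise a minimizer
  would be constant along $e$. With the weights $c_e$ of $\tilde A$,
  set
  $$
    \alpha^\eta:=\eta\ \mbox{ on the pads and the ground},\qquad
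    \alpha^\eta:=c_e/\gamma_e\ \mbox{ on }B_e,\qquad
    \alpha^\eta:=1/\eta\ \mbox{ elsewhere}.
  $$
  Call a finite element function \emph{lumped} if it vanishes on the
  ground and has a constant value $\tilde u_z$ on each interior pad.
  Its energy in the channels is at least $\tilde u^T\tilde A\tilde u$.
  Since the channels are disjoint, for each $\tilde u$ equality holds
  for some lumped function.

  Let $f$ be a real vector supported in $\bigcup_z\mathcal N_z$, and
  put $\tilde f_z:=\sum_{x\in\mathcal N_z}f_x$. We use
  $$
    (f^TG^\eta f)^{1/2}=\max\{f^Tu:\ \|u\|_{A^\eta}\le1\}.
  $$
  Testing with the lumped functions just mentioned gives
  $\liminf f^TG^\eta f\ge\tilde f^T\tilde G\tilde f$. Conversely, if
  $\|u\|_{A^\eta}\le1$, then the Dirichlet integral of $u$ over the pads
  and the ground is at most $1/\eta$. This quadratic form vanishes
  exactly on the lumped functions, and the space is finite dimensional.
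  So $u$ is within $O(\eta^{-1/2})$ of a lumped function, uniformly in
  $u$. The values of that function satisfy
  $\tilde u^T\tilde A\tilde u\le1+o(1)$ and
  $f^Tu=\tilde f^T\tilde u+o(1)$. Hence
  $f^TG^\eta f\to\tilde f^T\tilde G\tilde f$, and polarization
  completes the proof.
\end{proof}

\section{Analysis of Two Level Methods}

The first four lemmas of this section concern the mesh $\mathcal U_q$,
so that $n=(q-1)^2$. We assume that the integers $\ell\ge1$ and $r\ge0$
satisfy
\begin{equation}\label{eq:param}
  \ell\,(r+q)\le c_0q^2,\qquad c_0:=10^{-6},
\end{equation}
and we set
$$
  r':=r+2q,\qquad\tau:=q^{-2}e^{-172\ell}.
$$
From (\ref{eq:mu}) and (\ref{eq:param}) we obtain
\begin{equation}\label{eq:small}
  \ell r'\le\mu/1000,\qquad 4c_0q^2\le\mu/625,\qquad
  n\le1/\tau,\qquad 16\beta\le\tau^{-1/4}.
\end{equation}

\begin{lem}[Averaging]\label{lem:avg}
  Let $\|G-M\|\le\varepsilon$ for some $M$ of type $(r,t)$. Then there
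  are offsets $a,b$ and matrices $\Sigma,\Lambda$ with
  $$
    \|G_{XY}-\Sigma-\Lambda\|\le\varepsilon,\qquad
    \nnz\Sigma\le4t/\ell^2,\qquad\rank\Lambda\le r'.
  $$
\end{lem}
\begin{proof}
  Move the rows of $S$ on the line $z_1=q-1$ and its columns on the
  line $z_1=1$ into $L$. This raises the rank by at most $2q$. Each
  remaining entry of $S$ lies in $X\times Y$ for at most four of the
  $\ell^2$ pairs $(a,b)$. Choose the pair with the fewest nonzeros, and
  restrict both matrices to $X\times Y$.
\end{proof}

To use Lemma~\ref{lem:tri} we must pass from $G_{XY}$ to its inverse,
although $\Sigma$ may be singular and may have arbitrarily large
entries. We do so with the regularized inverse
$$
  \Phi(\Sigma):=\Sigma^*(\Sigma\Sigma^*+\tau^2I)^{-1},\qquad
  \|\Phi(\Sigma)\|\le\frac1{2\tau}.
$$

\begin{lem}[Inversion]\label{lem:inv}
  Let $1\le\alpha\le2$, $\|G_{XY}-\Sigma-\Lambda\|\le\tau^3$ and
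  $\rank\Lambda\le r'$. Then $F-\Phi(\Sigma)$ is within distance $\tau$
  of a matrix of rank at most $2r'$.
\end{lem}
\begin{proof}
  Write $E:=G_{XY}-\Sigma-\Lambda$ and $\Phi=\Phi(\Sigma)$. For
  $v\in\ker\Lambda$ we have
  $\|\Sigma v\|\ge(1/\beta-\tau^3)\|v\|\ge\|v\|/(2\beta)$. So at most
  $r'$ singular values of $\Sigma$ are smaller than $1/(2\beta)$, and
  $I-\Sigma\Phi=\tau^2(\Sigma\Sigma^*+\tau^2I)^{-1}$ is within
  $4\beta^2\tau^2$ of a matrix of rank at most $r'$. Since
  $F(\Sigma+\Lambda+E)=I$,
  $$
    F-\Phi=F(I-\Sigma\Phi)-F\Lambda\Phi-FE\Phi.
  $$
  The distance of this matrix from rank $2r'$ is at most
  $4\beta^3\tau^2+\beta\tau^2/2\le\tau$.
\end{proof}

The next lemma uses Warren's theorem \cite{Warren} in the form given in
\cite{Alon}: $J\ge k$ real polynomials of degree at most $d$ in $k$
variables take at most $(8edJ/k)^k$ sign patterns in $\{-,0,+\}^J$.

\begin{lem}[Counting]\label{lem:count}
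  Let $1\le p\le\mu$. The complex $X\times Y$ matrices with at most $p$
  nonzeros can be covered by at most $\tau^{-16p}$ classes, such that
  $\|\Phi(\Sigma)-\Phi(\Sigma')\|\le\tau$ within each class.
\end{lem}
\begin{proof}
  Choose $p$ positions that contain the support, in one of at most
  $n^{2p}$ ways. The matrix is then described by $2p$ real variables.
  The real and imaginary parts of the entries of $\Phi(\Sigma)$ have
  the form $P/Q$, where $Q=\det(\Sigma\Sigma^*+\tau^2I)>0$ and $P,Q$
  are real polynomials of degree at most $2n$. The signs of the
  polynomials
  $$
    P-\frac{k\tau}{2n}\,Q,\qquad k\in\mathbb Z,\quad|k|\le2n/\tau^2,
  $$
  locate each $P/Q$ in an interval of length $\tau/(2n)$, and hence
  determine $\Phi(\Sigma)$ up to $\tau$ in norm. The number of these
  polynomials lies between $2p$ and $10n^3/\tau^2$. We take one class
  for each choice of positions and each sign pattern, which gives at
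  most $n^{2p}(80en^4/\tau^2)^{2p}\le\tau^{-16p}$ classes.
\end{proof}

\begin{lem}[Random Coefficients]\label{lem:random}
  Assume (\ref{eq:param}), and let the values $\alpha_K$ on
  $\mathcal U_q$ be independent and uniformly distributed in $[1,2]$.
  With probability at least $1-e^{-q^2/20}$, every $M$ of type
  $(r,c_0q^2\ell^2)$ satisfies $\|G-M\|>\tau^3$.
\end{lem}
\begin{proof}
  Condition on the values outside the active triangles, and let
  $p:=\lfloor\mu/64\rfloor$. Fix offsets $a,b$ and one of the classes
  of Lemma~\ref{lem:count}. Call $\alpha$ \emph{bad} if
  $\|G_{XY}-\Sigma-\Lambda\|\le\tau^3$ for some $\Sigma$ in this class
  and some $\Lambda$ of rank at most $r'$. By Lemma~\ref{lem:avg} and
  (\ref{eq:small}), every coefficient that violates the assertion is
  bad for some offsets and some class.

  Suppose that there is a bad coefficient $\alpha'$, and fix it. Let
  $\alpha$ be any bad coefficient. By Lemmas~\ref{lem:inv} and
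  \ref{lem:count}, $F-F'$ is within $3\tau$ of a matrix of rank at most
  $4r'$. Its submatrix $W-W'$ therefore has at most $4r'$ singular
  values larger than $3\tau$. This submatrix is real, has norm at most
  $2\beta$, and is block diagonal by Lemma~\ref{lem:tri}. Truncating
  the singular value decomposition of each block, we find that the
  block of the cell $o$ is within $3\tau$ of a product $U_oV_o^T$,
  where
  $$
    U_o,V_o\in\mathbb R^{\ell\times k_o},\qquad 0\le k_o\le\ell,\qquad
    \sum_ok_o\le4r',
  $$
  and the entries of $U_o$ and $V_o$ are bounded by $1$ and $2\beta$.
  Round these entries toward zero to multiples of $\tau^2$. The entries
  of the products change by at most $\ell(2\beta+1)\tau^2\le\tau$.
  There are at most $8\ell r'$ rounded numbers, and each has at most
  $4\beta/\tau^2+1\le\tau^{-3}$ possible values. Hence there is a fixed
  list of at most
  $$
    (\ell+1)^\nu\,\tau^{-24\ell r'}\le2^\mu\tau^{-\mu/4}
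  $$
  points of $\mathbb R^\mu$ such that, for every bad $\alpha$, the
  vector $(w^o_{ij})$ is within $4\tau$ of one of them in the maximum
  norm.

  Now expose the active values. By Lemma~\ref{lem:tri}(iii), given the
  earlier values, $w^o_{ij}$ falls into a prescribed interval of length
  $8\tau$ with probability at most $8\beta\tau$. The probability that
  $\alpha$ is bad is thus at most
  $$
    2^\mu\tau^{-\mu/4}(8\beta\tau)^\mu=(16\beta)^\mu\tau^{3\mu/4}
    \le\tau^{\mu/2}.
  $$
  There are $\ell^2\le1/\tau$ pairs of offsets, and at most
  $\tau^{-\mu/4}$ classes for each. The total probability is at most
  $\tau^{\mu/4-1}\le\tau^{\mu/8}\le e^{-21\mu}\le e^{-q^2/20}$.
\end{proof}

We return to the general mesh $\mathcal T_h$ with $n$ interior nodes.

\begin{thm}[Error after One Step]\label{thm:rate}
  There is $c_1\in(0,1]$ such that, for all integers $1\le\ell\le r$
  with $\ell r\le c_1n$, there is a coefficient on $\mathcal T_h$ for
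  which every two level method $M$ of type $(r,\,c_1\ell n^2/r)$
  satisfies
  $$
    \|I-MA\|_A\succeq r^{-4}e^{-520\ell}.
  $$
\end{thm}
\begin{proof}
  Let $c_1:=\min\{1,c_0^3c_2^2/9\}$ and
  $q:=\lceil2\sqrt{\ell r}/c_0\rceil\le3\sqrt{\ell r}/c_0$. Then
  $q\le c_2\sqrt n$. Moreover $\ell r\le c_0^2q^2/4$ and
  $\ell q\le c_0q^2/2$, so (\ref{eq:param}) holds. Choose a coefficient
  on $\mathcal U_q$ with values in $[1,2]$ whose Green's matrix
  $\tilde G$ has the property of Lemma~\ref{lem:random}. The five point
  Laplacian has smallest eigenvalue $8\sin^2(\pi/(2q))\ge8/q^2$, and so
  $\|\tilde G\|\le q^2/8$.

  A \emph{selection} $\xi$ picks one node from each set $\mathcal N_z$
  of Lemma~\ref{lem:embed}. We take $\alpha=\alpha^\eta$ with $\eta$ so
  large that
  $$
    \|G_{\xi\xi'}-\tilde G\|\le\tau^3/2\qquad
    \mbox{for all selections }\xi,\xi'.
  $$
  Let $M=S+L$ be of the stated type, and choose $\xi$ and $\xi'$
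  independently and uniformly at random. The expectation of
  $\nnz S_{\xi\xi'}$ is at most
  $$
    \frac{c_1\ell n^2}{r}\Bigl(\frac{q^2}{c_2n}\Bigr)^2
    \le\frac{9c_1}{c_0^2c_2^2}\,q^2\ell^2\le c_0q^2\ell^2.
  $$
  For some pair of selections, $M_{\xi\xi'}$ is therefore of type
  $(r,c_0q^2\ell^2)$ on $\mathcal U_q$, and consequently
  $\|(G-M)_{\xi\xi'}\|\ge\tau^3/2$. For unit vectors $f$ and $g$
  supported in $\xi$ and $\xi'$, on the other hand,
  $$
    |f^*(G-M)g|=|f^*(I-MA)Gg|
    \le\|I-MA\|_A\,(f^*Gf)^{1/2}(g^*Gg)^{1/2}\le q^2\|I-MA\|_A,
  $$
  because $G_{\xi\xi}$ and $G_{\xi'\xi'}$ have norm at most $q^2$. We
  conclude that
  $$
    \|I-MA\|_A\ge\tfrac12q^{-8}e^{-516\ell}
    \succeq(\ell r)^{-4}e^{-516\ell}\ge r^{-4}e^{-520\ell}.\qedhere
  $$
\end{proof}

\begin{remark}
  Consider $N$ subdomains with $O(n/N)$ unknowns each, and $m\ge1$
  coarse functions per subdomain, so that $r=mN$ and $t=O(n^2/N)$. If
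  $N$ is at least a large constant and $m$ is at most a small multiple
  of $\sqrt{n/N}\simeq H/h$, we may take $\ell$ proportional to $m$. In
  the worst case over the coefficients, no enrichment then brings the
  norm of the error operator below $cN^{-4}e^{-Cm}$. We do not claim
  that this rate is attained.
\end{remark}

\begin{thm}[Order Optimality of OHEM]\label{thm:main}
  For each mesh $\mathcal T_h$ as in Section~2.1 there is a nonzero
  polynomial $\Psi$ in the element values $\alpha_K$ such that every
  coefficient with $\Psi(\alpha)\ne0$ satisfies
  $$
    \mathcal R_G(r)\simeq\frac{n^3}{r^2+n}\qquad
    \mbox{for all integers }0\le r\le n/2.
  $$
  The constants do not depend on $\alpha$, and OHEM attains the upper
  bound.
\end{thm}
\begin{proof}
  The upper bound is Lemma~\ref{lem:ohem}. Fix a pair $(\ell,r)$ as in
  Theorem~\ref{thm:rate}, and let $\mathcal M$ be the set of matrices
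  of type $(r,c_1\ell n^2/r)$. It is a finite union of images of
  complex polynomial maps. It is therefore constructible, and its
  Euclidean and Zariski closures agree \cite[Chapter~I]{Mumford}. By
  Theorem~\ref{thm:rate}, the Green's matrix of some coefficient
  $\alpha_0$ lies outside this closure. So there is a polynomial $\psi$
  that vanishes on $\mathcal M$ but not at $G(\alpha_0)$. By Cramer's
  rule,
  $$
    (\det A(\alpha))^{\deg\psi}\,\psi(G(\alpha))
  $$
  is a polynomial in $\alpha$. It does not vanish at $\alpha_0$, and it
  vanishes whenever $G(\alpha)\in\mathcal M$. Let $\Psi$ be the product
  of these polynomials over the finitely many pairs $(\ell,r)$.

  Now let $\Psi(\alpha)\ne0$ and $0\le r\le n/2$. Put
  $\bar r:=\max\{r,\lceil\sqrt n\,\rceil\}$, so that
  $\bar r^2\simeq r^2+n$. If $\bar r\le c_1n$, the pair $(\ell,\bar r)$
  with $\ell:=\lfloor c_1n/\bar r\rfloor$ is admissible, and
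  $$
    \mathcal R_G(r)\ge\mathcal R_G(\bar r)>\frac{c_1\ell n^2}{\bar r}
    \ge\frac{c_1^2n^3}{2\bar r^2}.
  $$
  If $\bar r>c_1n$, then $n^3/\bar r^2\preceq n$, and
  (\ref{eq:trivial}) suffices.
\end{proof}

The condition $\Psi(\alpha)\ne0$ defines an open dense set. It holds
with probability one whenever the element values have a joint density,
for instance after a small independent uniform perturbation of the
values of any given high contrast coefficient. In \cite{GLR} the coarse
dimension is compared with the size of the largest subdomain. For
direct solvers the theorem settles this comparison.

\begin{cor}
  Let $\Psi(\alpha)\ne0$. Every direct solver of type $(r,sn)$
  satisfies $\max\{r,s\}\succeq n^{2/3}$, and OHEM with
  $H/h\simeq n^{1/3}$ attains this order. If $s$ is at most a
  sufficiently small multiple of $n$, then also $r\succeq n/\sqrt{s+1}$.
\end{cor}
\begin{proof}
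  Both lower bounds are clear for $r>n/2$. Otherwise they follow from
  $s(r^2+n)\succeq n^2$. The statement about OHEM follows from the
  proof of Lemma~\ref{lem:ohem}.
\end{proof}

\section{Two-Valued Coefficients}

Most experiments in \cite{GLR} use a uniform mesh and a coefficient
with only two values, $1$ and $\hat\alpha$. Such coefficients form a
null set, so Theorem~\ref{thm:main} says nothing about them. In this
section we work on $\mathcal U_q$ with $n=(q-1)^2$, fix any
$\hat\alpha>1$, and let the $\alpha_K$ be independent and equal to $1$
or $\hat\alpha$ with probability $1/2$ each.

We use the following form of B\'ezout's inequality \cite{Heintz}. Let
$Z\subset\mathbb C^p$ be an irreducible variety, and let $f$ be a
polynomial of degree at most $D$ that does not vanish identically on
$Z$. Then the irreducible components of $Z\cap\{f=0\}$ have dimension
$\dim Z-1$, and their degrees add up to at most $D\deg Z$.

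Fix $\ell$, the offsets and the values outside the active triangles.
Let $d(\sigma)$ be a polynomial in $\sigma\in\mathbb C^p$, and let
$P(\sigma)$ be a polynomial matrix of the size of $W$. Both are
deterministic and of degree at most $n$. Put
$$
  \Theta(\sigma):=d(\sigma)W-P(\sigma).
$$
Fix also $T$ of the active triangles, numbered in the order of
exposure. If the $k$-th is $K^o_{ij}$, let $\Theta_k$ be the upper left
corner of $\Theta$ that ends at the position of $w^o_{ij}$, and let
$\Theta_k^-$ be $\Theta_k$ without its last row and column. We say that
$\sigma$ \emph{passes test $k$} if
$\rank\Theta_k(\sigma)=\rank\Theta_k^-(\sigma)$.

\begin{lem}[Rank Tests]\label{lem:tests}
  The probability that some $\sigma\in\mathbb C^p$ with $d(\sigma)\ne0$
  passes all $T$ tests is at most $(1+2n^2T)^p\,2^{-T}$.
\end{lem}
\begin{proof}
  Let $\Gamma:=1+2n^2T$ and $1\le k\le T+1$. Condition on the values
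  exposed before the $k$-th chosen triangle, or on all values if
  $k=T+1$. For an irreducible variety $Z\subset\mathbb C^p$, let
  $\pi_k(Z)$ be the conditional probability that some $\sigma\in Z$
  with $d(\sigma)\ne0$ passes the tests $k,\dots,T$. We show by
  induction on $\dim Z$ that
  \begin{equation}\label{eq:induct}
    \pi_k(Z)\le\deg Z\cdot\Gamma^{\dim Z}\,2^{-(T-k+1)}.
  \end{equation}
  The lemma is the case $Z=\mathbb C^p$, $k=1$. We may assume that
  $k\le T$ and that $d$ does not vanish identically on $Z$.

  Say that $Z$ passes a test if the two ranks agree over the function
  field of $Z$. Consider test $j\ge k$. By Lemma~\ref{lem:tri}, all
  entries of $\Theta_j$ except the last are known before the $j$-th
  chosen triangle is exposed. Take a maximal nonsingular submatrix of
  $\Theta_j^-$ over the function field, possibly empty, and border it
  with the last row and column. If $Z$ passes, the determinant of the
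  bordered matrix vanishes on $Z$. This determinant is an affine
  function of the new entry of $W$, with nonzero slope. By
  Lemma~\ref{lem:tri}(iii) it vanishes for at most one of the two
  values of the coefficient. Thus $Z$ passes the tests $k,\dots,j-1$
  with probability at most $2^{-(j-k)}$, for $k\le j\le T+1$.

  Suppose that $j$ is the first test that $Z$ fails. Let $\varrho$ be
  the rank of $\Theta_j$ over the function field, and let $f$ be the
  first, in a fixed order, of its minors of size $\varrho$ that do not
  vanish identically on $Z$. We have $\deg f\le n^2$. If $\sigma\in Z$
  passes test $j$, then
  $\rank\Theta_j(\sigma)=\rank\Theta_j^-(\sigma)<\varrho$, and so
  $f(\sigma)=0$. For $\dim Z=0$ this is impossible, which proves
  (\ref{eq:induct}) in that case. Otherwise $\sigma$ lies in a
  component of $Z\cap\{f=0\}$. These components are known once the
  $j$-th chosen triangle is exposed, so the induction hypothesis
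  applies to them and to the tests $j+1,\dots,T$. With B\'ezout's
  inequality we obtain
  \begin{align*}
    \pi_k(Z)&\le2^{-(T-k+1)}+\sum_{j=k}^T2^{-(j-k)}\,
      n^2\deg Z\cdot\Gamma^{\dim Z-1}\,2^{-(T-j)}\\
    &\le\deg Z\cdot\bigl(1+2n^2T\,\Gamma^{\dim Z-1}\bigr)2^{-(T-k+1)},
  \end{align*}
  which implies (\ref{eq:induct}).
\end{proof}

\begin{thm}[Two Materials]\label{thm:two}
  Let $q\ge3$ and $\hat\alpha>1$. With probability at least
  $1-2^{-q^2/2000}$, the random two-valued coefficient on
  $\mathcal U_q$ satisfies
  $$
    \frac{n^3}{(r^2+n)\log n}\preceq\mathcal R_G(r)\preceq
    \frac{n^3}{r^2+n}\qquad\mbox{for all integers }0\le r\le n/2,
  $$
  with absolute constants.
\end{thm}
\begin{proof}
  The upper bound is Lemma~\ref{lem:ohem}, after scaling to the unit
  square. Fix $\ell\ge16$ and $r$ satisfying (\ref{eq:param}). We
  estimate the probability of the event
  \begin{equation}\label{eq:event}
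    \mathcal R_G(r)\le c_0q^2\ell^2/\log_2n.
  \end{equation}
  On this event, Lemma~\ref{lem:avg} and (\ref{eq:small}) give offsets
  for which $G_{XY}=\Sigma+\Lambda$, with $\rank\Lambda\le r'$ and
  $\nnz\Sigma\le p:=\lfloor\mu/(48\log_2n)\rfloor$.

  Let $\Sigma_{IJ}$ be a largest invertible submatrix of $\Sigma$, so
  that $|I|\ge|X|-r'>0$. Let $\Phi$ be the $Y\times X$ matrix that
  equals $(\Sigma_{IJ})^{-1}$ on $J\times I$ and vanishes elsewhere.
  Then $\Phi\Sigma\Phi=\Phi$ and $\rank(\Sigma\Phi)=|I|$. From
  $$
    (F-\Phi)\Sigma\Phi=F\Sigma\Phi-\Phi=-F\Lambda\Phi
  $$
  we get $\rank(F-\Phi)\le2r'$.

  Choose $p$ positions containing the support of $\Sigma$, and let
  $\sigma\in\mathbb C^p$ be the entries there. The positions can be
  chosen in at most $n^{2p}$ ways. Given the positions, there are at
  most $2^p$ choices for $(I,J)$, since $I$ and $J$ are the rows and
  columns of a nonzero term of $\det\Sigma_{IJ}$. For each choice, put
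  $d(\sigma):=\det\Sigma_{IJ}$, and let $P(\sigma)$ be the restriction
  of $d(\sigma)\Phi$ to the rows and columns of $W$. Both are
  polynomial of degree at most $n$. At the actual $\sigma$ we have
  $d(\sigma)\ne0$ and $\rank\Theta(\sigma)\le2r'$.

  As in \cite{GT}, we now single out a greedy basis. Mark each row of
  $\Theta(\sigma)$ that is not in the span of the preceding rows, and
  do the same for the columns. At most $2r'$ rows and $2r'$ columns are
  marked, and there are at most $4^{\mu/\ell}\le2^{\mu/8}$ possible
  markings. The number $T$ of entries $w^o_{ij}$ in an unmarked row and
  an unmarked column satisfies
  $$
    \mu/2\le\mu-4\ell r'\le T\le n.
  $$
  Each of the corresponding tests is passed by $\sigma$, because
  deleting the last row of the corner, and then its last column, does
  not change the rank. We apply Lemma~\ref{lem:tests} to every choice
  of offsets, positions, $(I,J)$ and marking. This bounds the
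  probability of (\ref{eq:event}) by
  $$
    \ell^2\,\bigl(2n^2(1+2n^3)\bigr)^p\,2^{\mu/8}\,2^{-\mu/2}
    \le\ell^2n^{6p}\,2^{-3\mu/8}\le\ell^2\,2^{-\mu/4}.
  $$
  Pairs $(\ell,r)$ with (\ref{eq:param}) exist only for $q\ge10^6$, and
  there are at most $q^3$ of them. The probability that
  (\ref{eq:event}) holds for one with $\ell\ge16$ is thus at most
  $q^52^{-q^2/1600}\le2^{-q^2/2000}$.

  Suppose that it holds for none. Given $r\le n/2$, take
  $\ell:=\lfloor c_0q^2/(r+q)\rfloor$. If $\ell\ge16$, the negation of
  (\ref{eq:event}) gives the lower bound. If $\ell<16$, then
  $r^2+n\succeq n^2$, and (\ref{eq:trivial}) suffices.
\end{proof}

\section{Conclusion}

For linear elements on quasi-uniform planar meshes and almost every
coefficient, we determined up to constant factors how sparse the local
part of a two level direct solver can be for a given coarse rank
$r\le n/2$. The answer is the one that OHEM already gives, so its large
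dimension cannot be avoided by any redesign of the two levels. For
random two-valued coefficients on a uniform mesh, at most a logarithmic
factor can be gained, with high probability.

These results are asymptotic, and we made no attempt to optimize the
constants. They count the entries of the assembled one level matrix,
and not the operations needed to apply it in factored form. They also
leave room for much smaller coarse spaces when one only asks for a
bounded condition number, as one does with SHEM.

Two questions remain open. The first is whether exceptional
coefficients exist. For $\alpha\equiv1$ we only have
Remark~\ref{rem:local}, and extending Theorem~\ref{thm:main} to this
case would give an explicit matrix more rigid than the bounds of
\cite{Friedman,SSS}. The second concerns three dimensions, where OHEM
has $t\simeq n^4/r^3$. Our argument forces at most one nonzero per
element into each sampled submatrix, and therefore cannot give more
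than $n^3/r^2$.

\end{document}
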